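\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The quasi-analyticity threshold of error function\\ neural network approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast error function networks with one hidden layer and
unrestricted weights can converge to a nonzero function that vanishes on a set
of positive measure. The threshold is $\exp(-n/\log\log n)$, up to an absolute
constant in the exponent. If a continuous function on a compact interval is
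approximated uniformly by $n$ neurons within $\exp(-Cn/\log\log n)$ for all
large $n$, and vanishes on a set of positive measure, then it vanishes
identically. An explicit smooth bell function of compact support attains the
rate $\exp(-cn/\log\log n)$. The same threshold holds for sums of Gaussians
under convergence in measure, for GELU networks with $C^3$ targets, and for
complex valued and multivariate error function networks. In contrast with
polynomials and rational functions, no rate along a subsequence forces
uniqueness for error function networks.
\end{abstract}

\section{Introduction}

Anastassiou proved rates of convergence for neural network operators built from
bell functions of compact support \cite{A97}, and later for operators built from
the error function \cite{A14}. The bell function
$\frac14(\erf(x+1)-\erf(x-1))$ of \cite{A14} vanishes nowhere, and its Gaussian
tail takes the place of compact support in the estimates. Much faster
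convergence is possible when the weights are free. The derivative of an error
function network is a sum of Gaussians. For such sums Hangelbroek and Ron
\cite{HR} obtained algebraic rates of every order, and Darrow \cite{Da} found the
exact rate $\exp(-(\mathrm{const}+o(1))\sqrt n)$ for continuous piecewise
analytic functions with a singular join. Analytic functions are approximated
geometrically. This leads to two questions. How well can error function networks
imitate a bell function that really has compact support? And what does
exponential convergence imply about the target?

For the classical families such questions belong to the theory of
quasi-analyticity. Bernstein \cite{Be} showed that a continuous function which
polynomials approximate geometrically, even along a subsequence of degrees,
cannot vanish on a subinterval without vanishing identically. Gonchar \cite{Go}
proved the same for rational functions. Beurling \cite{Bg} obtained uniqueness
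from sets of positive measure when the polynomial errors $e_n$ satisfy
$\sum n^{-2}\log(1/e_n)=\infty$. Networks with constrained parameters can be
compared with polynomials, see \cite{At}. Without constraints the classical
growth estimates fail, since a single neuron can be arbitrarily close to a step.
Smoothness cannot be used either: a geometric limit of networks need not be
$C^1$ on any interval.

Here we answer both questions, with no restriction on the parameters. Let
$E_n(f)$ be the uniform distance from $f\in C([a,b])$ to the error function
networks with $n$ neurons. There are absolute constants $0<c_*<C_*$ with the
following properties. If
\[
E_n(f)\le \exp\Big(-\frac{C_*n}{\log\log n}\Big)\quad\text{for all large }n
\]
and $f$ vanishes on a set of positive measure, then $f\equiv0$ (Theorem
\ref{main}). With $c_*$ in place of $C_*$ the estimate holds for an explicit
nonzero $C^\infty$ function of compact support (Theorem \ref{bell}). Together
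these give a necessary and sufficient condition for quasi-analyticity of classes
defined by regular rates of approximation (Theorem \ref{iff}). In particular
Beurling's criterion fails for networks. So does the theorem of Bernstein and
Gonchar, since no rate along a subsequence is enough (Proposition \ref{lac}). We
also treat sums of Gaussians under convergence in measure, GELU networks with
$C^3$ targets, and complex valued and multivariate functions. We do not determine
the best constants, and the method does not apply to the logistic function.

The proof runs the heat equation backwards and discards each Gaussian when it has
shrunk to a point. Kalai, Moitra and Valiant \cite{KMV} used this evolution to
count zeros of Gaussian sums, and such counts also enter the lower bounds in
\cite{Da}. Our new tool is Theorem \ref{spread}: under this evolution, the set
where a Gaussian sum is small grows at all but a few scales. It plays the part of
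the growth estimates for rational functions in Gonchar's work.

The networks of this article are the functions
\begin{equation}\label{net}
F(x)=c_0+\sum_{j=1}^n c_j\,\sigma(a_jx+b_j),\qquad a_j,b_j,c_j\in\R .
\end{equation}
For $\sigma=\erf$ they form the set $\N_n$, so that
$E_n(f)=\inf_{F\in\N_n}\|f-F\|_{\infty,[a,b]}$. We write $|X|$ for the Lebesgue
measure of a set $X$. The letters $C,c$ denote positive constants that may change
from line to line.

\section{Basics}

All constants in this section are absolute. Put
\[
\erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-y^2}dy,\qquad
G_t(x)=\frac{e^{-x^2/(2t)}}{\sqrt{2\pi t}}\quad(t>0),
\]
so that $G_s*G_t=G_{s+t}$. Let $\G_n$ be the set of sums
\begin{equation}\label{gs}
g=\sum_{j=1}^nc_jG_{t_j}(\cdot-b_j),\qquad b_j,c_j\in\R,\quad t_j>0 .
\end{equation}
Then $F\in\N_n$ if and only if $F'\in\G_n$. Both sets are invariant under affine
changes of the variable.

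\begin{definition}
For $g$ as in \eqref{gs} and $t\ge0$ let
\[
T_tg=\sum_{j:\,t_j>t}c_jG_{t_j-t}(\cdot-b_j).
\]
\end{definition}

Gaussians with distinct parameters are linearly independent, as their decay at
$+\infty$ shows. Hence $T_t$ is a well defined linear map. It preserves $\G_n$
and satisfies $T_tT_s=T_{t+s}$. For fixed $g$ we have $T_tg\to g$ uniformly as
$t\to0$.

For a finite signed measure $\mu$, let $S(\mu)$ be the least $r$ such that $\R$
splits into $r+1$ intervals, possibly single points, on each of which $\mu$ is
nonnegative or nonpositive. Integrable functions are identified with measures.
For a continuous function, $S$ is the usual number of sign changes. We use the
variation diminishing property of the Gaussian kernel \cite[Chapter 5]{Ka}:
\begin{equation}\label{vd}
S(G_t*\mu)\le S(\mu).
\end{equation}

The first lemma is the count of \cite{KMV} with perturbations added.

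\begin{lemma}\label{count}
Let $g\in\G_n$ and $\Lambda>0$. Let $s_i>0$ be finitely many numbers, and let
$\psi_i$ be bounded integrable functions such that
$\sum_i\|\psi_i\|_\infty\le\Lambda$ and $\psi_i=0$ outside
$\{|T_{s_i}g|>\Lambda\}$. Then
\[
S\Big(g+\sum_iG_{s_i}*\psi_i\Big)\le2n .
\]
In particular $S(g)\le 2n$.
\end{lemma}

\begin{proof}
Put $V_t=T_tg+\sum_{s_i>t}G_{s_i-t}*\psi_i$. Let $\tau$ be one of the numbers
$t_j,s_i$, and let $\tau'$ be the next smaller one, or $0$ if there is none. Then
\[
V_{\tau'}=G_{\tau-\tau'}*\Big(V_\tau+\sum_{s_i=\tau}\psi_i
+\sum_{t_j=\tau}c_j\delta_{b_j}\Big).
\]
Both $V_\tau$ and $V_\tau+\sum_{s_i=\tau}\psi_i$ differ from $T_\tau g$ by at
most $\Lambda$, and they coincide where $|T_\tau g|\le\Lambda$. So they have the
same sign at every point. Each atom increases $S$ by at most $2$. By \eqref{vd},
\[
S(V_{\tau'})\le S(V_\tau)+2\,\#\{j:t_j=\tau\}.
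\]
For the largest $\tau$ we have $V_\tau=0$. Hence $S(V_0)\le2n$.
\end{proof}

The next lemma is the classical argument for the positivity of B-splines.

\begin{lemma}\label{div}
Let $\phi$ be bounded, measurable, zero outside $[0,1]$ and not a.e.\ zero, with
$S(\phi)\le M$. Let $t>0$, and let $P$ be a real polynomial of degree $M$ with
only real zeros. Suppose that $h(x)=\int e^{xz/t}\phi(z)\,dz$ vanishes at the
zeros of $P$, with multiplicity. Then $S(\phi)=M$ and
\[
h(x)=\alpha P(x)\int_0^1e^{xz/t}d\mu(z)
\]
for some $\alpha\ne0$ and some probability measure $\mu$.
\end{lemma}

\begin{proof}
Let $x_1$ be a zero of $P$. Then $\Psi(z)=\int_0^ze^{x_1v/t}\phi(v)\,dv$ vanishes
outside $(0,1)$, but not identically. Put $\phi_1(z)=-t^{-1}e^{-x_1z/t}\Psi(z)$.
Integration by parts gives $\int e^{xz/t}\phi_1(z)\,dz=h(x)/(x-x_1)$. If $\Psi$
alternates in sign at $r+1$ points, then its increments alternate over the $r+2$
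intervals into which these points cut $[0,1]$. Thus $S(\phi_1)\le S(\phi)-1$.
After $M$ such steps we obtain $\phi_M\neq0$ with
$0\le S(\phi_M)\le S(\phi)-M\le0$. Both claims follow.
\end{proof}

We now build oscillations on one measurable set from data carried by another.

\begin{lemma}\label{local}
There is an absolute constant $B\ge1$ with the following property. Let $m\ge4$
and $1\le p\le m/2$ be integers, and let $q=\lceil m/p\rceil$. Let $I$ be an
interval of length $\rho$, let $\rho^2/(2m)\le t\le\rho^2/m$, and let
$x_0\in\R$. Let $Y,Z\subset I$ have measure at least $2^{-p}\rho$. Then there are
points $y_0<\dots<y_q$ in $Z$ and a function $\psi$, zero outside $Y$, such that
$\|\psi\|_\infty\le e^{Bm}$ and $W=G_t*\psi$ satisfies
\begin{align}
(-1)^lW(y_l)&\ge1, &&0\le l\le q,\label{w1}\\
|W(x)|&\le e^{Bm}\big(|x-x_0|/\rho\big)^{2q}, &&x\in\R,\label{w2}\\
|W(x)|&\le e^{Bm}\exp\big(-m\dist(x,I)^2/(2\rho^2)\big), &&x\in\R.\label{w3}
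\end{align}
\end{lemma}

\begin{proof}
By scaling we take $I=[0,1]$, so that $m\le1/t\le2m$. Put $\gamma=2^{-p}$ and
$M=3q$. Since $q\le m$ and $pq\le2m$, every quantity $(c\gamma)^M$ is at least
$e^{-Cm}$.

The set $Z\setminus(x_0-\gamma/4,x_0+\gamma/4)$ has measure at least $\gamma/2$.
A maximal subset of it with mutual distances at least $\delta=\gamma/(8q)$
therefore has at least $2q$ points. Choose $y_0<\dots<y_q$ among them, let
$\eta_l=(y_{l-1}+y_l)/2$, and set
\[
P(x)=\Big(\frac{x-x_0}{1+|x_0|}\Big)^{2q}\prod_{l=1}^q(\eta_l-x).
\]
We have $|y_l-x_0|/(1+|x_0|)\ge\gamma/12$. The $j$th midpoint on either side of
$y_l$ is at distance at least $j\delta/2$ from it. As
$l!\,(q-l)!\ge(q/2e)^q$, we get
\begin{equation}\label{plow}
(-1)^lP(y_l)\ge(\gamma/12)^{2q}(\gamma/32e)^q\ge e^{-Cm}.
\end{equation}

Cut $[0,1]$ into consecutive intervals $I_0,\dots,I_{2M}$, each containing an
equal share of $Y$. Each has length at least $\gamma/(2M+1)$. Let
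$Y_l=Y\cap I_{2l}$. By counting dimensions, there is a nonzero
$\phi=\sum_{l=0}^M\alpha_l1_{Y_l}$ such that $h(x)=\int e^{xz/t}\phi(z)\,dz$
vanishes at the $M$ zeros of $P$. By Lemma \ref{div} the $\alpha_l$ alternate in
sign, and after multiplying $\phi$ by a constant we have
\begin{equation}\label{hp}
h(x)=P(x)\int_0^1e^{xz/t}d\mu(z).
\end{equation}

To bound $\phi$, let $Q$ be the monic polynomial whose zeros are the midpoints of
$I_1,I_3,\dots,I_{2M-1}$. Then $Q\phi$ has constant sign. As in \eqref{plow},
$|Q|\ge(\gamma/12e)^M\ge e^{-Cm}$ on every $Y_l$. By \eqref{hp},
$|h|\le2^qe^{2m}$ on the complex unit disc. Since $tM\le3$, Cauchy's estimate
gives
\[
\Big|\int z^j\phi(z)\,dz\Big|=t^j|h^{(j)}(0)|\le3^j\,2^qe^{2m},\qquad 0\le j\le M .
\]
The coefficient of $z^j$ in $Q$ is at most $\binom Mj$ in modulus. Hence
$|\int Q\phi|\le4^M2^qe^{2m}$, and so $\|\phi\|_1\le e^{Cm}$. Since
$|Y_l|\ge\gamma/(2M+1)$, also $\|\phi\|_\infty\le e^{Cm}$.

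Finally put $\psi(z)=e^{C_1m}\sqrt{2\pi t}\,e^{z^2/(2t)}\phi(z)$, so that
$W(x)=e^{C_1m}e^{-x^2/(2t)}h(x)$. For a large absolute $C_1$, \eqref{plow} and
\eqref{hp} give \eqref{w1}. They also give, for real $x$,
\[
|W(x)|\le e^{C_1m}|x-x_0|^{2q}(1+|x|)^me^{-mx^2/2+2m|x|}
\le e^{(C_1+5)m}|x-x_0|^{2q}.
\]
Choose $B\ge C_1+5$ with $\|\psi\|_\infty\le e^{Bm}$. Then \eqref{w2} holds, and
\eqref{w3} follows from $\int_IG_t(x-z)\,dz\le e^{-\dist(x,I)^2/(2t)}$.
\end{proof}

This leads to our basic inequality.

\begin{theorem}\label{spread}
There are absolute constants $A,C_0\ge1$ with the following property. Let
$g\in\G_n$, let $\lambda>0$, and let $m\ge4$ be even. Let $\mathcal R$ be a set of
at most $m$ numbers of the form $2^{-i}$, $i=0,1,\dots$. For each
$\rho\in\mathcal R$ let $\rho^2/(2m)\le t_\rho\le\rho^2/m$, and put
\[
Z=\{x\in[0,1]:|g(x)|\le\lambda\},\qquad
Z_\rho=\{x\in[0,1]:|T_{t_\rho}g(x)|\le e^{Am}\lambda\}.
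\]
Then there are numbers $\beta_\rho\ge0$ with
$\sum_{\rho\in\mathcal R}\beta_\rho\le C_0n/m$ such that
\begin{equation}\label{keep}
|Z_\rho|\ge|Z|-\beta_\rho\rho-2^{2-m/2},
\end{equation}
and, if $\frac13\le|Z|\le\frac23$,
\begin{equation}\label{gain}
|Z_\rho|\ge|Z|+\big(\tfrac16-\beta_\rho\big)\rho-2^{2-m/2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $Y_\rho=[0,1]\setminus Z_\rho$. A \emph{window} of length
$\rho\in\mathcal R$ is an interval $I=[l\rho/2,\,l\rho/2+\rho]\subset[0,1]$ with
$l$ an integer. Put
\[
\gamma_I=\rho^{-1}\min(|Z\cap I|,|Y_\rho\cap I|).
\]
For an integer $1\le p\le m/2$, let $w_p$ be the number of windows, of all
lengths together, with $\gamma_I\ge2^{-p}$. The first two steps prove
\begin{equation}\label{wp}
w_p\le Cp^2n/m .
\end{equation}

\emph{Step 1: selection of windows.} Fix an integer $D$ such that
\begin{equation}\label{D}
2e^{Bm}\sum_{l\ge D}e^{-ml^2/2}\le e^{-m}\quad\text{for all }m\ge1 .
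\end{equation}
Fix integers $d,H$ with $2^d\ge4D+2$ and $H\ge\max(2d,2B+2)$. Translate the
dyadic grid by a uniformly random element of $[0,2^d)$. With probability at least
$\frac12$, the set $\{x:\dist(x,I)\le D|I|\}$ lies in one half-open grid interval
$\hat I$ of length $2^d|I|$. Choose a translation for which this happens for at
least half of the $w_p$ windows, and keep these windows. Next keep only one
window for each $\hat I$, which loses at most a factor $2^{d+1}$. Then keep only
the windows for which $\log_2|I|$ lies in the most frequent residue class modulo
$Hp$.

The intervals $\hat I$ now form a forest under inclusion. A forest has more
leaves than vertices with two or more children. So the family $\mathcal F$ of
windows $I$ for which $\hat I$ has at most one child satisfies
\begin{equation}\label{F}
\#\mathcal F\ge c\,w_p/p .
\end{equation}
For $I\in\mathcal F$, the child of $\hat I$, if there is one, has length at most
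$2^{d-Hp}|I|$. It contains $\hat I'$ whenever $I'\in\mathcal F$ and
$\hat I'\subsetneq\hat I$.

\emph{Step 2: counting sign changes.} Apply Lemma \ref{local} to each
$I\in\mathcal F$, with $\rho=|I|$, $t=t_\rho$ and the sets $Y_\rho\cap I$,
$Z\cap I$. Take $x_0$ in the child of $\hat I$, or arbitrarily if there is no
child. We obtain $\psi_I$, $W_I$ and points $y_{I,0}<\dots<y_{I,q}$. By
\eqref{w2} and $pq\ge m$,
\begin{equation}\label{child}
|W_I|\le e^{Bm}2^{-Hpq}\le e^{-m}\quad\text{on the child of }\hat I .
\end{equation}
By \eqref{w1}, no point $y_{I,l}$ lies in this child.

Fix $y=y_{I,l}$ and consider $I'\in\mathcal F$, $I'\neq I$. If
$\hat I\subsetneq\hat I'$, then $|W_{I'}(y)|\le e^{-m}$ by \eqref{child}, and
there is at most one such $I'$ of each length. In every other case
$y\notin\hat I'$, so that $\dist(y,I')>D|I'|$. Windows in $\mathcal F$ of equal
length are disjoint. By \eqref{w3} and \eqref{D}, these other windows contribute
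at most $e^{-m}$ for each length. There are at most $m$ lengths, and
$2me^{-m}<\frac12$. Consequently
\[
V=g+3\lambda\sum_{I\in\mathcal F}W_I\quad\text{satisfies}\quad
(-1)^lV(y_{I,l})\ge\tfrac32\lambda-\lambda>0 .
\]

Thus $V$ changes sign in each of the $q$ intervals $(y_{I,l-1},y_{I,l})$. At most
one of them meets the child of $\hat I$, and we discard it. The remaining
intervals, over all $I\in\mathcal F$, are pairwise disjoint. Since $q\ge2$,
\[
S(V)\ge(q-1)\,\#\mathcal F\ge\frac m{2p}\,\#\mathcal F .
\]
On the other hand, the function $3\lambda\sum_{I\in\mathcal F,\,|I|=\rho}\psi_I$
vanishes outside $Y_\rho$. The supremum norms of these functions add up to at
most $3m\lambda e^{Bm}\le e^{Am}\lambda$, where $A=B+2$. So $S(V)\le2n$ by Lemma
\ref{count}. With \eqref{F} this proves \eqref{wp}.

\emph{Step 3: the measures.} Let $\beta_\rho$ be twice the sum of $\gamma_I$ over
the windows of length $\rho$ with $\gamma_I\ge2^{-m/2}$. By \eqref{wp},
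\[
\sum_\rho\beta_\rho\le2\sum_{p=1}^{m/2}2^{1-p}w_p\le C_0n/m .
\]
There are fewer than $2/\rho$ windows of length $\rho$. Hence
$\Gamma=\rho\sum_{|I|=\rho}\gamma_I$ satisfies
$2\Gamma\le\beta_\rho\rho+2^{2-m/2}$. These windows cover $[0,1]$, so
$|Z\cap Y_\rho|\le\Gamma$. This gives $|Z_\rho|\ge|Z|-\Gamma$ and \eqref{keep}.

Let now $\frac13\le|Z|\le\frac23$. Either $Z$ has density in
$[\frac13,\frac23]$ in some dyadic cell of length $\rho/2$, or there are two
adjacent cells with densities below $\frac13$ and above $\frac23$. In both cases
some window $I$ of length $\rho$ has $|Z\cap I|\ge\rho/6$ and
$|I\setminus Z|\ge\rho/6$. If $\Gamma<\rho/6$, then $|Y_\rho\cap I|\le\Gamma$, so
$|Z_\rho\setminus Z|\ge\rho/6-\Gamma$. The last inequality is trivial if
$\Gamma\ge\rho/6$. Hence $|Z_\rho|\ge|Z|+\rho/6-2\Gamma$, which gives
\eqref{gain}.
\end{proof}

\section{Real Neural Network Uniqueness}

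We begin with sums of Gaussians, for which approximation in measure is enough.

\begin{definition}
Measurable functions $u,g:[a,b]\to\R$ are \emph{$\eps$-close} if
$|\{|u-g|>\eps\}|\le\eps$. For $L\ge1$, let $\nu(u,L)$ be the least $n$ such that
$u$ is $e^{-L}$-close to some $g\in\G_n$. For $f\in C([a,b])$, let
$\nu_\infty(f,L)$ be the least $n$ such that $\|f-F\|_\infty\le e^{-L}$ for some
$F\in\N_n$. Both are nondecreasing in $L$.
\end{definition}

\begin{theorem}\label{gauss}
Put $\theta=1/(1200AC_0)$. Let $u:[a,b]\to\R$ be measurable, and suppose that
there are arbitrarily large $R$ with
\begin{equation}\label{H}
\nu(u,L)\le\theta L\log\log R\quad\text{for all }1\le L\le R .
\end{equation}
This holds in particular if $\nu(u,L)\le\theta L\log\log L$ for all large $L$. If
$u$ vanishes on a set of positive measure, then $u=0$ a.e.
\end{theorem}

\begin{proof}
Suppose not. By Lebesgue's density theorem and continuity, there is a subinterval
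in which $\{u=0\}$ has density exactly $\frac12$. Map it affinely onto $[0,1]$.
From now on all sets are subsets of $[0,1]$, and $|\{u=0\}|=\frac12$.

Put
\[
m_k=4^k,\qquad \eps_k=e^{-Am_k},\qquad \delta_k=2^{2-m_k/2}+2e^{-m_k}.
\]
Let $n_k=\nu(u,4Am_k)$, computed on the original interval. For all large $k$ we
choose, once and for all, $g_k\in\G_{n_k}$ with
\begin{equation}\label{gk}
|\{|u-g_k|>\eps_k^4\}|\le e^{-m_k}.
\end{equation}
Fix $k_0$ so large that this applies to all $k\ge k_0$ and
$\sum_{k\ge k_0}\delta_k\le\frac1{24}$. The differences $d_j=g_{j+1}-g_j$ satisfy
$|\{|d_j|>2\eps_j^4\}|\le2e^{-m_j}$. We shall follow the quantity
\[
z(k,s)=|\{|T_sg_k|\le\eps_k^2\}| .
\]
By \eqref{gk}, $z(k,0)\to\frac12$ as $k\to\infty$. Since
$\eps_{j+1}=\eps_j^4$ and $\eps_j\le\frac14$, we have
$\eps_k+2\sum_{j=l}^{k-1}\eps_j^3\le\eps_l^2$ for $k_0\le l<k$. The linearity of
$T_t$ therefore gives
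\begin{equation}\label{down}
z(l,t)\ge|\{|T_tg_k|\le\eps_k\}|-\sum_{j=l}^{k-1}|\{|T_td_j|>2\eps_j^3\}| .
\end{equation}

Take a large $R$ satisfying \eqref{H}. Let $K$ be the largest integer with
$4Am_K\le R$, and let $J=\lceil\frac12\log K\rceil$. Then
$\log\log R\le\frac54\log K$, so $n_k\le Jm_k/(120C_0)$ for $k\le K$. Hence, when
Theorem \ref{spread} is applied with $m=m_j$ to $T_sg_j$ ($j\le K$) or to $d_j$
($j<K$), its numbers satisfy
\begin{equation}\label{J}
\textstyle\sum_\rho\beta_\rho\le J/24 .
\end{equation}

\emph{Step 1: one enlargement.} Suppose that
\[
K/2\le k\le K,\qquad 0\le s\le4^{-k-J-1},\qquad \tfrac13\le z(k,s)\le\tfrac23 .
\]
Put $l=k-J-1$, so that $l\ge K/3$, and put $\tau_i=4^{-k-i}$ for $1\le i\le J$.
We claim that for some $i$
\begin{equation}\label{step}
z(l,\tau_i)\ge z(k,s)+2^{-J}/24 .
\end{equation}

Apply \eqref{gain} to $T_sg_k$, with $m=m_k$, $\lambda=\eps_k^2$, lengths
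$2^{-i}$ and times $\tau_i-s\in[\tau_i/2,\tau_i]$. This gives numbers
$\beta_{k,i}$ with
\[
|\{|T_{\tau_i}g_k|\le\eps_k\}|\ge
z(k,s)+\big(\tfrac16-\beta_{k,i}\big)2^{-i}-\delta_k .
\]
For $l\le j<k$ apply \eqref{keep} to $d_j$, with $m=m_j$, $\lambda=2\eps_j^4$,
lengths $2^{j-k-i}$ and times $\tau_i$. This gives numbers $\beta_{j,i}$ with
\[
|\{|T_{\tau_i}d_j|>2\eps_j^3\}|\le\beta_{j,i}2^{j-k-i}+\delta_j .
\]
Each application uses $J\le m_l$ lengths, as required. By \eqref{down},
\[
z(l,\tau_i)\ge z(k,s)+2^{-i}\Big(\frac16-\sum_{j=l}^k2^{j-k}\beta_{j,i}\Big)
-\sum_{j=l}^k\delta_j .
\]
By \eqref{J}, the sums in parentheses add up over $i$ to at most $J/12$. So one
of them is at most $\frac1{12}$. For large $K$ we have
$\sum_{j\ge K/3}\delta_j\le2^{-J}/24$. This proves \eqref{step}.

\emph{Step 2: iteration.} Start at $(k,s)=(K,0)$, where
$\frac13\le z\le\frac23$. Since $\tau_i\le4^{-l-J-1}$, Step 1 can be repeated as
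long as $k\ge K/2$ and $z\le\frac23$. The first condition permits at least
$K/(2J+2)$ repetitions. As $2^J\le2\sqrt K$, so many repetitions would increase
$z$ by more than $1$ when $K$ is large. Hence we reach a pair $(k,t)$ with
\[
z(k,t)>\tfrac23,\qquad K/3\le k\le K,\qquad t=4^{-r},\qquad r\ge k+J+1 ,
\]
where $r$ is an integer.

\emph{Step 3: descent to the fixed level.} For $k_0\le j<k$ apply \eqref{keep} to
$d_j$ as before, now with the single length $2^{j-r}$ and the time $t$. By
\eqref{down} and \eqref{J},
\[
z(k_0,t)\ge\frac23-\sum_{j=k_0}^{k-1}\Big(\frac J{24}2^{j-r}+\delta_j\Big)
\ge\frac23-\frac{J2^{-J-1}}{24}-\frac1{24}>\frac35 .
\]
Let $R\to\infty$. Then $t\to0$, while $g_{k_0}$ stays fixed, so
$T_tg_{k_0}\to g_{k_0}$ uniformly. It follows that
$|\{|g_{k_0}|\le2\eps_{k_0}^2\}|\ge\frac35$. By \eqref{gk},
\[
|\{|u|\le3\eps_{k_0}^2\}|\ge\tfrac35-e^{-m_{k_0}} .
\]
Letting $k_0\to\infty$ gives $|\{u=0\}|\ge\frac35$, a contradiction.
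\end{proof}

The passage to networks follows Dolzhenko's proof \cite{Do} that fast rational
approximation implies absolute continuity.

\begin{proposition}\label{prop}
Let $f\in C([a,b])$ satisfy $\nu_\infty(f,L)=O(L^2)$. Suppose that there are
arbitrarily large $R$ with $\nu_\infty(f,L)\le\frac14\theta L\log\log R$ for all
$1\le L\le R$. If $f$ vanishes on a set of positive measure, then $f\equiv0$.
\end{proposition}

\begin{proof}
By Lemma \ref{count}, a network $F\in\N_n$ has at most $2n+1$ intervals of
monotonicity. So $\int_a^b|F'|\le(4n+2)\|F\|_{\infty,[a,b]}$. Let $F_L$ realize
$\nu_\infty(f,L)$. Then $\|F_{L+1}'-F_L'\|_1\le CL^2e^{-L}$. Summation shows that
$f$ is absolutely continuous and that $\|f'-F_L'\|_1\le CL^2e^{-L}$. By
Chebyshev's inequality, $\nu(f',L)\le\nu_\infty(f,3L)$ for all large $L$. Thus
$f'$ satisfies \eqref{H}, with $R/3$ in place of $R$. Since $f'=0$ a.e.\ on
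$\{f=0\}$, Theorem \ref{gauss} gives $f'=0$ a.e. Hence $f\equiv0$.
\end{proof}

Our main result follows.

\begin{theorem}\label{main}
Put $C_*=400/\theta$. Let $f\in C([a,b])$ satisfy
\begin{equation}\label{rate}
E_n(f)\le\exp\Big(-\frac{C_*n}{\log\log n}\Big)\quad\text{for all large }n .
\end{equation}
If $f$ vanishes on a set of positive measure, then $f\equiv0$.
\end{theorem}

\begin{proof}
By \eqref{rate}, $\nu_\infty(f,L)\le(2/C_*)L\log\log L$ for all large $L$. So
Proposition \ref{prop} applies.
\end{proof}

\begin{remark}
Condition \eqref{rate} holds for every series $\sum_jc_j\erf(a_jx+b_j)$ whose
coefficients $c_j$ decay geometrically, whatever the $a_j$ and $b_j$ are. An
example is $\sum_j2^{-j}\erf(4^j(x-x_j))$, with $(x_j)$ dense in $[a,b]$. All its
terms increase, and the $j$th has slope $2^{j+1}/\sqrt\pi$ at $x_j$. So the sum
is not Lipschitz on any subinterval.
\end{remark}

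In integral norms some regularity of the target is necessary, because a step is a
limit of single neurons. For smooth targets we can also treat the activation
$\mathrm{GELU}(x)=x\Phi(x)$, where $\Phi(x)=\frac12+\frac12\erf(x/\sqrt2)$.

\begin{theorem}\label{gelu}
Let $\sigma$ be $\erf$ or $\mathrm{GELU}$, and let $f\in C^3([a,b])$. Suppose
that for all large $n$ the distance in $L_1([a,b])$ from $f$ to the networks
\eqref{net} is at most $\exp(-C_*n/\log\log n)$. If $f$ vanishes on a set of
positive measure, then $f\equiv0$.
\end{theorem}

\begin{proof}
We first show that closeness can be differentiated. Let $v\in C^2$ be fixed, let
$F\in C^1$ be $\eps$-close to $v$, and suppose that $F'-c$ changes sign at most
$M\le\eps^{-1/20}$ times for every constant $c$. We claim that $F'$ is
$\eps^{1/5}$-close to $v'$ when $\eps$ is small.

Cut $[a,b]$ into equal cells of length comparable to $\sqrt\eps$. On each cell
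there is an affine $\ell$ with $|v-\ell|\le C\eps$ and
$|v'-\ell'|\le C\sqrt\eps$. Let $X=\{|F-v|\le\eps\}$. The cell splits into at
most $M+1$ intervals on which $F-\ell$ is monotone. On each of them the integral
of $|F'-\ell'|$ over $X$ is at most $C\eps$, because $|F-\ell|\le C\eps$ on $X$.
Adding up, $\int_X|F'-v'|\le C(M+1)\sqrt\eps$. Chebyshev's inequality proves the
claim.

For large $L$ the hypothesis gives a network $F$ with
$n\le\frac12\theta L\log\log L$ neurons and $\|f-F\|_1\le e^{-100L}$. It is
$e^{-50L}$-close to $f$.

Let $\sigma=\erf$. Then $F''$ is a limit of difference quotients of $F'$, which
lie in $\G_{2n}$. By Lemma \ref{count} and Rolle's theorem, $F'-c$ changes sign
at most $4n+1$ times. So $F'$ is $e^{-10L}$-close to $f'$, and $\nu(f',L)\le n$.

Let $\sigma=\mathrm{GELU}$. Since $\sigma'(x)=\partial_a[a\Phi(ax)]_{a=1}$, the
function $F'$ is a uniform limit on $[a,b]$ of members of $\N_{2n}$. Again $F'-c$
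changes sign at most $4n+1$ times. So $f'$ is $2e^{-10L}$-close to a member of
$\N_{2n}$. Differentiating once more gives $\nu(f'',L)\le2n$.

Both $f'$ and $f''$ vanish a.e.\ on $\{f=0\}$. By Theorem \ref{gauss}, $f$ is
affine in either case, and hence zero.
\end{proof}

\section{Neural Network Approximation of Compactly Supported Functions}

The order $n/\log\log n$ cannot be lowered. To prove this we use moment matching,
a standard device for normal mixtures, see \cite{GV}.

\begin{lemma}\label{mom}
Let $\mu\ge0$ be a finite measure on a compact interval of length $\ell$, let
$\tau>0$, and let $q\ge e^3\ell^2/\tau$ be a positive integer. Then
$\|G_\tau*\mu-g\|_{L_1(\R)}\le2e^{-q}\mu(\R)$ for some $g\in\G_q$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, some $\tilde\mu\ge0$ with at most $q$ atoms in the
interval has the same moments of orders $0,\dots,q-1$ as $\mu$. Take
$g=G_\tau*\tilde\mu$, and expand $G_\tau(\cdot-z)$ in $z$ about the midpoint up
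to degree $q-1$. The Cauchy--Schwarz inequality for Hermite polynomials gives
$\|G_\tau^{(q)}\|_1\le\tau^{-q/2}\sqrt{q!}$. So the remainder has $L_1$ norm at
most $(\ell^2/\tau)^{q/2}/\sqrt{q!}\le e^{-q}$.
\end{proof}

The example is an infinite product of bell functions of the type used in
\cite{A14}.

\begin{theorem}\label{bell}
Let $r_k=k/(k+1)$ and
\[
\chi_k(x)=\tfrac12\big[\erf(2^k(x+r_k))-\erf(2^k(x-r_k))\big],\qquad
\chi_\infty=\prod_{k=1}^\infty\chi_k .
\]
There is an absolute constant $c_*>0$ such that the following hold.

i) The function $\chi_\infty$ is $C^\infty$, even, positive on $(-1,1)$ and zero
elsewhere. For all large $n$ its distance from $\G_n$ in $L_1(\R)$ is at most
$\exp(-c_*n/\log\log n)$.

ii) Let $s(x)=\int_{-\infty}^x\chi_\infty\big/\int_\R\chi_\infty$. For all large
$n$, the sigmoid $s$ and the compactly supported bell function
$\frac12(s(x+1)-s(x-1))$ are within $\exp(-c_*n/\log\log n)$ of $\N_n$, uniformly
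on $\R$.
\end{theorem}

\begin{proof}
We have $0<\chi_k<1$. Since $1-\erf(y)\le e^{-y^2}$ for $y\ge0$,
\begin{equation}\label{tails}
\chi_k(x)\le e^{-4^k(|x|-r_k)_+^2},\qquad
1-\chi_k(x)\le e^{-4^k(r_k-|x|)_+^2}.
\end{equation}
Hence $\chi_\infty(x)>0$ exactly when $|x|<1$. Put $\Pi_k=\chi_1\cdots\chi_k$
and, for $k\ge2$,
\[
v_k=\Pi_{k-1}-\Pi_k=\Pi_{k-1}(1-\chi_k)\le\chi_{k-1}(1-\chi_k).
\]
Let $\bar r_k=(r_{k-1}+r_k)/2$. The larger of $|x|-r_{k-1}$ and $r_k-|x|$ is at
least $\big||x|-\bar r_k\big|+1/(4k^2)$. So \eqref{tails} gives
\begin{equation}\label{vk}
0\le v_k(x)\le\exp\big(-4^{k-1}(|x|-\bar r_k)^2-4^{k-3}k^{-4}\big).
\end{equation}

Both $\chi_j$ and $1-\chi_j$ are integrals of translates of $e^{-4^jx^2}$ against
nonnegative measures. A product of such translates for $j=1,\dots,k$ is a
positive multiple of a translate of $G_{\tau_k}$, where
$1/(2\tau_k)=4+\dots+4^k$. Therefore each of $\Pi_k$ and $v_k$ has the form
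$G_{\tau_k}*\mu$ with $\mu\ge0$, and $\tau_k$ is comparable to $4^{-k}$. The mass
of $\mu$ is the integral of the function, which is at most $\int\chi_1=1$. In
particular $\|v_k^{(r)}\|_\infty\le C_r2^{k(r+1)}\|v_k\|_1$ for every $r$. By
\eqref{vk}, $\chi_\infty=\Pi_1-\sum_{k\ge2}v_k$ is $C^\infty$.

Let $L$ be large and $k_1=\lfloor\log_4L\rfloor$. Let $K$ be the largest integer
with $4^{K-3}K^{-4}<L+K$. Then $4^K\le CL\log^4L$, so that
\begin{equation}\label{few}
0\le K-k_1\le C\log\log L .
\end{equation}
By \eqref{vk},
\begin{equation}\label{cut}
\Big\|\chi_\infty-\Big(\Pi_{k_1}-\sum_{k_1<k\le K}v_k\Big)\Big\|_1\le Ce^{-L}.
\end{equation}
Let $G_{\tau_k}*\mu$ be one of the functions in the parentheses. By \eqref{tails}
or \eqref{vk}, its integral outside at most two intervals of length
$C\sqrt{L\tau_k}$ is at most $Ce^{-L}$. For $\Pi_{k_1}$ this uses
$L\tau_{k_1}\ge c$. Enlarge these intervals by $\sqrt{\tau_k}$ on each side. A
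translate of $G_{\tau_k}$ centered outside the enlarged intervals has more than
half of its mass outside the original ones. So the mass of $\mu$ outside the
enlarged intervals is at most $Ce^{-L}$. By Lemma \ref{mom}, $G_{\tau_k}*\mu$ is
within $Ce^{-L}$, in $L_1(\R)$, of a sum of at most $CL$ Gaussians.

By \eqref{few} and \eqref{cut}, $\chi_\infty$ is within $Ce^{-L}\log\log L$ of a
sum of at most $CL\log\log L$ Gaussians. Taking $L=cn/\log\log n$ proves i).
Integration proves ii), after decreasing $c_*$.
\end{proof}

\begin{remark}
After an affine change of variable, this shows that Theorems \ref{gauss},
\ref{main} and \ref{gelu} are sharp up to the constants. For
$\sigma=\mathrm{GELU}$ we use the identity
\[
\Phi(x)=\big(\partial_b+\tfrac12\partial_a\partial_b+\tfrac12\partial_b^3\big)
\sigma(ax+b)\big|_{a=1,\,b=0}.
\]
It makes each error function neuron a locally uniform limit of GELU networks with
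ten neurons.
\end{remark}

We can now decide which classes are quasi-analytic, in the sense that two members
which agree on a set of positive measure must coincide.

\begin{theorem}\label{iff}
Let $\kappa(n)$ be nondecreasing, with $1\le\kappa(n)\le\sqrt n$. Let $Q_\kappa$
be the class of $f\in C([a,b])$ such that $E_n(f)=O(e^{-cn/\kappa(n)})$ for some
$c=c(f)>0$. Then $Q_\kappa$ is quasi-analytic if and only if
\[
\liminf_{n\to\infty}\frac{\kappa(n)}{\log\log n}=0 .
\]
\end{theorem}

\begin{proof}
If the lower limit is positive, then by Theorem \ref{bell} the class contains a
nonzero function that vanishes on a subinterval.

Suppose it is zero. Since $E_{2n}(f_1+f_2)\le E_n(f_1)+E_n(f_2)$, the class is a
vector space. So it suffices to check the hypotheses of Proposition \ref{prop}
for $f\in Q_\kappa$. The bound $\kappa(n)\le\sqrt n$ gives
$\nu_\infty(f,L)=O(L^2)$. Let $M\to\infty$ along a sequence with
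$\kappa(M)=o(\log\log M)$, and put $R=\sqrt M$. For $1\le L\le R$ let
$n=\lceil C\kappa(M)L\rceil$, with $C=C(f)$ large. Then $n\le M$ for large $M$,
so $\kappa(n)\le\kappa(M)$ and $E_n(f)<e^{-L}$. Thus, for large $M$,
\[
\nu_\infty(f,L)\le2C\kappa(M)L\le\tfrac14\theta L\log\log R .\qedhere
\]
\end{proof}

It remains to see that a subsequence is not enough in \eqref{rate}.

\begin{proposition}\label{lac}
For every sequence $\eps_n>0$ there is a continuous nondecreasing $f$ on
$[-1,1]$, with $f=0$ on $[-1,0]$ and $f(1)=1$, such that $E_n(f)<\eps_n$ for
infinitely many $n$.
\end{proposition}

\begin{proof}
The continuous nondecreasing functions with these prescribed values form a
complete metric space $X$ under the uniform distance. The set $O_M$ of $f\in X$
with $E_n(f)<\eps_n$ for some $n\ge M$ is open. By Baire's theorem it suffices to
show that it is dense.

Given $f\in X$ and $n\ge M$, choose $x_j\in(0,1)$ with $f(x_j)=(j-\frac12)/n$,
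and put
\[
F_a(x)=\frac1{2n}\sum_{j=1}^n\big(1+\erf(a(x-x_j))\big),\qquad
f_a=\frac{(F_a-F_a(0))_+}{F_a(1)-F_a(0)}\in X .
\]
As $a\to\infty$ we have $\|f_a-F_a\|_\infty\to0$ and
$\limsup\|F_a-f\|_\infty\le1/n$. So for large $a$ the function $f_a$ lies in
$O_M$ and within $2/n$ of $f$.
\end{proof}

\section{Complex and Multivariate Neural Network Uniqueness}

Let $\Omega\subset\R^d$ be nonempty, open and connected. For
$f:\Omega\to\mathbb C$, let $E_n(f,\Omega)$ be the uniform distance on $\Omega$
from $f$ to the networks
\[
c_0+\sum_{j=1}^nc_j\erf(\langle a_j,x\rangle+b_j),\qquad
a_j\in\R^d,\quad b_j\in\R,\quad c_j\in\mathbb C .
\]
The threshold does not depend on the dimension.

\begin{theorem}
i) Let $f:\Omega\to\mathbb C$ be continuous, and suppose that
$E_n(f,\Omega)\le\exp(-C_*n/\log\log n)$ for all large $n$. If $f$ vanishes on a
set of positive $d$-dimensional measure, then $f\equiv0$.

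ii) Some nonzero $f\in C^\infty(\Omega)$ vanishes on a ball and satisfies
$E_n(f,\Omega)\le\exp(-c_*n/\log\log n)$ for all large $n$.
\end{theorem}

\begin{proof}
i) Let $U\subset\Omega$ be an open ball in which $\{f=0\}$ has positive measure,
and let $x\in U$. In polar coordinates about $x$ we find a closed segment in $U$
that contains $x$ and meets $\{f=0\}$ in positive linear measure. On this segment
the real and imaginary parts of a network with $n$ neurons belong to $\N_n$. So
Theorem \ref{main} applies to the real and imaginary parts of $f$, and $f(x)=0$.
Thus $f=0$ on $U$. Chains of overlapping balls give $f=0$ on $\Omega$.

ii) Take $f(x)=s(a(x_1-\xi_1))$, with $s$ from Theorem \ref{bell},
$\xi\in\Omega$ and $a$ large.
\end{proof}

\end{document}
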